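# Control Synthesis under Finite-Energy Disturbances: An Exact Test for Completeness of Grid Abstractions and Decidability of Safety

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite abstractions are approximately complete for temporal logic control when the specification can be enforced against a disturbance that persists forever. Much of robust control considers only disturbances of finite energy. We determine exactly when this weaker robustness suffices.

We consider discrete-time Lipschitz systems on a compact subset of $\mathbb R^n$, with state feedback and an additive disturbance satisfying $\sum_t g(|w(t)|)\le E$, where $g$ is convex and vanishes only at $0$. Arbitrarily small losses in the budget and in the labelling are allowed. For $n\ge2$, we prove that grid abstractions are complete for all such systems and all LTL specifications if and only if
$$\int_0^1 g(s)^{-1/n}\,ds=\infty .$$
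The same condition characterizes when robustness to finite-energy disturbances implies robustness to a persistent one. For computable data, it also characterizes when robust safety synthesis is decidable.

For $\ell^p$ disturbances, in any dimension, the criterion is $p\ge n$ and $p>1$. Thus $\ell^2$-robust safety synthesis for computable Lipschitz systems is decidable in dimensions one and two, and undecidable in all higher dimensions. For $p=n\ge2$ and safety specifications, the worst-case budget lost on a grid of spacing $r$ is of order $1/\log^n(1/r)$.

**Keywords:** Nonlinear systems; control synthesis; abstraction; finite-energy disturbance; linear temporal logic; decidability; critical values

## 1 Introduction

Abstraction-based synthesis turns a control problem with a temporal logic specification into a finite game. A basic question is whether refining the abstraction eventually finds a controller when one exists. Early positive answers relied on controllable linear dynamics [19] or incremental stability [18]. Liu [12] replaced these assumptions by robustness. For any Lipschitz system on a compact domain and any $\delta_1<\delta_2$, he constructed a finite abstraction that lies between the $\delta_1$- and $\delta_2$-perturbations of the system. Versions for sampled-data and stochastic systems followed [13, 15]. Together with [2, 9], these results support the principle that robustness implies decidability.

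The robustness assumed in [12] is strong. The disturbance has a reserve $\delta_2-\delta_1$ at every step, and this reserve absorbs the quantization error. In $H_\infty$ control [3], the disturbance instead has one finite budget for all time. Quantization errors have infinite energy, so the argument of [12] does not apply, and it is unclear whether its conclusion survives. Games with finitely many faults have been studied on discrete state spaces [5, 16], where there is no quantization. Robustness margins of a given symbolic controller are studied in [1].

In this paper, we settle the question for every convex energy function and every dimension, within the class of discrete-time Lipschitz systems with state feedback. The answer is an integral test (Theorem 1). When the test holds, every LTL specification that is realizable with a finite-energy reserve and a margin in the labels is realizable on a fine enough grid. When it fails, no algorithm solves even the approximate safety problem for computable systems. The theorem also weakens the hypothesis of [12]: the persistent reserve can be replaced by an arbitrarily small $\ell^p$ reserve exactly when $p\ge n$ and $p>1$.

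The closest earlier results concern recurrence in systems without control. Easton [6] introduced pseudo-orbits with small $\ell^1$ error. Wiseman [21] showed that they give ordinary chain recurrence when the chain recurrent set has upper box dimension below one. Fathi, Figalli and Rifford [7] proved an $L^2$ counterpart for smooth flows in dimension at most three, using a Sard-type lemma of Ferry [8]. We take from [7] the idea of applying such a lemma to a value function. The obstructions go back to Whitney's critical arc [20] (see also [4, 14]), and the curve we use is a variant of Osgood's [17].

Our proof has two new ingredients. One is a sharp quantitative form of Ferry's lemma for real-valued functions with an arbitrary convex modulus. The other is an argument that carries the conclusion through two-player parity games.

Section 2 defines the model and its abstractions. Section 3 proves the main theorem. Section 4 treats the critical exponent, and Section 5 concludes.

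**Notation:** We write $|\cdot|$ for the infinity norm, $\mathbb B$ for its closed unit ball, and $\operatorname{dist}$ for the associated distance. Lebesgue measure is $\lambda$, and $a_+=\max(a,0)$.

## 2 Energy-bounded disturbances and grid abstractions

### 2.1 Systems and specifications

Consider the system
$$x(t+1)=f(x(t),u(t),d(t))+w(t),\qquad x(0)=x_0\in X\subseteq\mathbb R^n. \tag{1}$$
Here $u(t)\in U$ is the control. The input $d(t)\in W$ is adversarial and subject to no budget; $W$ may be a single point. The disturbance $w(t)\in\mathbb R^n$ will have a budget. Put $F(x,u)=f(x,u,W)$.

**Assumption 1.** The sets $X,U,W$ are nonempty compact subsets of Euclidean spaces, and $f$ is locally Lipschitz. We fix an integer Lipschitz constant $K$ for $f$ on $(X+\mathbb B)\times U\times W$.

Let $\Pi$ be a finite set of propositions and let $L:\mathbb R^n\to2^\Pi$ be a labelling, with $\mathbf{in}\in L(x)$ if and only if $x\in X$. As in [12], the $\varepsilon$-strengthening of $L$ is
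$$L_\varepsilon(x)=\bigcap_{|y-x|\le\varepsilon}L(y).$$

A *specification* $\varphi$ is an LTL formula in positive normal form, with negated propositions replaced by new ones, that has $\Box\,\mathbf{in}$ as a conjunct. We use only two properties of this syntax: the language of $\varphi$ is $\omega$-regular, and it is preserved when letters are enlarged. A *bad prefix* is a finite word with no extension satisfying $\varphi$. We call $\varphi$ a *safety* specification if every violating word has a bad prefix.

**Definition 1.** A *gauge* is a convex function $g:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. For $\eta\ge0$, put $g_\eta(s)=g((s-\eta)_+)$.

A gauge is continuous, strictly increasing and unbounded. The ratio $\kappa(s)=g(s)/s$ is nondecreasing, and we set $\kappa(0)=\lim_{s\downarrow0}\kappa(s)$.

**Definition 2.** An *execution* of $\mathcal S(E,\varepsilon,\eta)$ is a sequence of states and controls, starting at $x_0$, such that
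$$\sum_{t\ge0}g_\eta\big(\operatorname{dist}(x(t+1),F(x(t),u(t)))\big)\le E .$$
Its *trace* is $L_\varepsilon(x(0))L_\varepsilon(x(1))\cdots$. A *strategy* maps state histories to controls. We say that $\varphi$ is *realizable* if, for some strategy, the traces of all controlled executions satisfy $\varphi$.

We abbreviate $\mathcal S(E,\varepsilon,0)$ to $\mathcal S(E,\varepsilon)$. This is system (1) with $\sum_t g(|w(t)|)\le E$. A positive $\eta$ adds a persistent disturbance of size $\eta$. The choice $g(s)=s^p$ gives $\ell^p$ disturbances.

### 2.2 Grid abstractions

We equip a uniform grid with an energy counter. Let $0<r\le1/2$ and $Z=x_0+r\mathbb Z^n$, and let $[x]$ be a point of $Z$ nearest to $x$. Choose a finite $r$-net $U_r\subseteq U$. For $z\in Z\cap X$ and $u\in U_r$, choose a finite set $\hat F(z,u)\subseteq Z$ within Hausdorff distance $r$ of $F(z,u)$. For each multiple $s\ge0$ of $r$, choose a rational *charge* $c(s)$ with
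$$(1-r)\,g_{(K+3)r}(s)\le c(s)\le g_{(K+3)r}(s).$$

**Definition 3.** The transition system $\mathcal T_r(E,\varepsilon)$ has actions $U_r$ and states $(z,e)$ labelled by $L_\varepsilon(z)$. If $z\in X$, action $u$ leads from $(z,e)$ to every $(z',e')$ with $z'\in Z$ and
$$e'=e+c\big(\operatorname{dist}(z',\hat F(z,u))\big)\le E .$$
States with $z\notin X$ are absorbing. Only states reachable from the initial state $(x_0,0)$ are kept.

Only finitely many grid points and charges occur, so $\mathcal T_r$ is finite. Realizability for it is decidable, and finite-memory strategies suffice [10].

### 2.3 Soundness of grid abstractions

**Lemma 1.**

(i) *Let $0\le\varepsilon'\le\varepsilon-r$. If $\varphi$ is realizable for $\mathcal T_r(E,\varepsilon)$, then it is realizable for $\mathcal S(E,\varepsilon',r)$ by a finite-memory strategy that reads only $[x(t)]$.*

(ii) *If $\varphi$ is realizable for $\mathcal S(E/(1-r),\varepsilon,(2K+4)r)$, then it is realizable for $\mathcal T_r(E,\varepsilon)$.*

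*Proof.* In both systems, finite executions extend to infinite ones at no further cost. A realizing strategy therefore keeps every finite execution in $X$.

(i) If $[x]\in X$ and $u\in U_r$, then
$$\operatorname{dist}([x'],\hat F([x],u))\le\operatorname{dist}(x',F(x,u))+(K+2)r .$$
The charge for the rounded step is thus at most $g_r(\operatorname{dist}(x',F(x,u)))$. Apply the abstract strategy to the rounded states and the accumulated charges. By induction, these form a controlled execution of $\mathcal T_r$. Finally, $L_\varepsilon([x])\subseteq L_{\varepsilon'}(x)$.

(ii) Give the history of grid points to the concrete strategy. If it answers $u^*$, play $u\in U_r$ with $|u-u^*|\le r$. Then
$$\operatorname{dist}(z',F(z,u^*))\le\operatorname{dist}(z',\hat F(z,u))+(K+1)r .$$
Hence the grid points form a controlled execution of the stated concrete system, with the same trace. ∎

The hypothesis of (ii) involves a persistent disturbance. The problem is to obtain it from a hypothesis about finite energy alone.

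## 3 Completeness and robust decidability

### 3.1 The main result

**Definition 4.** A gauge $g$ is *$n$-admissible* if
$$\int_0^1g(s)^{-1/n}\,ds=\infty\quad(n\ge2),\qquad\qquad \kappa(0)=0\quad(n=1).$$

For algorithmic statements we call an instance *effective* if:

- $X,U,W$ are rational boxes and all numerical parameters are rational;
- each proposition holds on a finite Boolean combination of rational boxes;
- $f$ is given by $K$ and a program that evaluates it to any precision.

**Theorem 1.** *Fix $n\ge1$ and a gauge $g$. In (b)–(d), the system ranges over all systems on $\mathbb R^n$ satisfying Assumption 1, the labelling is arbitrary, $0\le E_1<E_2$, $0\le\varepsilon_1<\varepsilon_2$, and $\varepsilon=(\varepsilon_1+\varepsilon_2)/2$. The following are equivalent.*

(a) *The gauge $g$ is $n$-admissible.*

(b) *Every specification realizable for $\mathcal S(E_2,\varepsilon_2)$ is realizable for $\mathcal S(E_1,\varepsilon_1,\eta)$ for some $\eta>0$.*

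(c) *Every specification realizable for $\mathcal S(E_2,\varepsilon_2)$ is realizable for $\mathcal T_r(E_1,\varepsilon)$ for all sufficiently small $r$.*

*If $g$ is computable, they are also equivalent to the following.*

(d) *There is an algorithm that, given an effective instance and a safety specification $\varphi$, terminates with a correct answer of one of two kinds: a strategy realizing $\varphi$ for $\mathcal S(E_1,\varepsilon_1)$, or the statement that $\varphi$ is not realizable for $\mathcal S(E_2,\varepsilon_2)$.*

The idea is to study the least energy with which the disturbance can defeat the controller, as a function of the state. Under (a), at almost every level of this function the controller can strictly increase it. This gain pays for a small persistent disturbance. The next two subsections make this precise.

### 3.2 A sharp bound on critical values

**Lemma 2.** *Let $g$ be a gauge and $D\subseteq\mathbb R^n$ a compact set. Let $v:D\to\mathbb R$ satisfy $|v(x)-v(y)|\le g(|x-y|)$ for all $x,y\in D$. If $n\ge2$, then*
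$$\lambda(v(D))\le C_n\,\lambda(D+\mathbb B)\left(\int_0^1g(s)^{-1/n}ds\right)^{-n}. \tag{2}$$
*For every $n\ge1$, if $g$ is $n$-admissible, then $\lambda(v(D))=0$.*

For power gauges, the last assertion follows from Ferry's lemma [8], [7, Appendix A].

*Proof.* If $n=1$, cover $D$ by $O(1/s)$ intervals of length $s$. This gives $\lambda(v(D))=O(\kappa(s))$, which suffices.

Let $n\ge2$ and assume $\lambda(v(D))>0$. Constants $C$ depend only on $n$. For $j\ge0$, put
$$r_j=2^{-j},\qquad t_j=g(32r_j),\qquad \kappa_j=\kappa(32r_j),\qquad b_j=r_jt_j^{-1/n}.$$
Call $j$ *good* if $j=0$ or $\kappa_j\le\kappa_{j-1}/\sqrt2$. If $j$ is not good, then $b_j/b_{j-1}\le2^{-1+3/(2n)}\le2^{-1/4}$. Therefore
$$\int_0^1g(s)^{-1/n}ds\le32\sum_jb_j\le C\sum_{j\text{ good}}b_j. \tag{3}$$

Define
$$\Lambda_j=\inf\left\{\frac{\lambda(A+r_j\mathbb B)}{\lambda(v(A))}:\ A\subseteq D\text{ compact},\ \lambda(v(A))>0\right\}.$$
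This sequence is nonincreasing. If a maximal $r_j$-separated subset of $A$ has $m$ points, then $\lambda(A+r_j\mathbb B)\ge mr_j^n$ and $\lambda(v(A))\le2mg(r_j)\le mt_j$. Hence
$$\Lambda_j\ge b_j^n>0. \tag{4}$$

We claim that, for $j<k$,
$$\Lambda_k^{1-1/n}\sum_{j<i\le k,\ i\text{ good}}b_i\le C\Lambda_j. \tag{5}$$

Fix a set $A$ as in the infimum. Write $d_A(x)=\operatorname{dist}(x,A)$, and define the locally Lipschitz function
$$\tilde v(x)=\min_{y\in A}\big(v(y)+g(4|x-y|)\big).$$
Let $y$ be a minimizer and $s=|x-y|$. Comparing $y$ with a point of $A$ nearest to $x$ gives $g(4s)-g(2s)\le g(4d_A(x))$. By convexity the left side is at least $g(2s)$, so $s\le2d_A(x)$. It follows that
$$|\tilde v(x)-v(y')|\le g(4|x-y'|)\quad(y'\in A),\qquad |\nabla\tilde v|\le C\kappa(16d_A)\quad\text{a.e.} \tag{6}$$
For the first estimate, the upper bound on $\tilde v(x)$ holds by definition, and the lower bound follows from $\tilde v(x)\ge v(y)$ and $|y-y'|\le3|x-y'|$. For the second, use $\tilde v(x+\xi)-\tilde v(x)\le g(4s+4|\xi|)-g(4s)$ and the fact that the right derivative of $g$ at $a$ is at most $2\kappa(2a)$.

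Fix $i$ with $j<i\le k$. Tile $\mathbb R$ by closed intervals $I$ of length $t_i$, and let $A_I=A\cap v^{-1}(I)$. With $\chi(s)=\min(1,(2-s)_+)$, put
$$\psi_I(x)=\chi\big(d_A(x)/r_i\big)\,\chi\big(\operatorname{dist}(\tilde v(x),I)/t_i\big).$$
By (6), $\psi_I=1$ on $A_I+r_i\mathbb B$. Each point lies in the support of at most six of these functions.

The Sobolev inequality $\|\psi\|_{n/(n-1)}\le C\int|\nabla\psi|$ holds for compactly supported Lipschitz functions. Since $t_i=32r_i\kappa_i$, it gives
$$\sum_I\lambda(A_I+r_i\mathbb B)^{1-1/n}\le\frac C{r_i}\int_{\{d_A\le2r_i\}}\left(\mathbf 1_{\{d_A\ge r_i\}}+\frac{\kappa(16d_A)}{\kappa_i}\right)dx .$$
On the other hand, $\lambda(A_I+r_i\mathbb B)\ge\Lambda_k\lambda(v(A_I))$ and $\lambda(v(A_I))\le t_i$. So the left side is at least $\Lambda_k^{1-1/n}t_i^{-1/n}\lambda(v(A))$.

Multiply by $r_i$ and sum over good $i\in(j,k]$. At a fixed $x$, at most two of the indicator terms contribute. The ratios $\kappa(16d_A(x))/\kappa_i$ that contribute are at most $1$, and they grow by a factor of at least $\sqrt2$ from one good index to the next. The summed integrand is therefore bounded by a constant, and it vanishes outside $A+r_j\mathbb B$. Dividing by $\lambda(v(A))$ and taking the infimum over $A$ proves (5).

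Finally, group the indices into the intervals
$$J_m=\{j:\ 2^{-m-1}\Lambda_0<\Lambda_j\le2^{-m}\Lambda_0\},\qquad m\ge0 .$$
Apply (4) to the first index of $J_m$ and (5) to the others. The good indices in $J_m$ contribute at most $C(2^{-m}\Lambda_0)^{1/n}$ to the last sum in (3). Hence the integral is at most $C\Lambda_0^{1/n}$. Since $\Lambda_0\le\lambda(D+\mathbb B)/\lambda(v(D))$, we obtain (2). ∎

### 3.3 From finite-energy to persistent disturbances

Let $L^\circ(x)$ consist of the propositions that belong to $L_\varepsilon(x')$ for all $x'$ in some neighbourhood of $x$. Then $L_{\varepsilon_2}(x)\subseteq L^\circ(x)\subseteq L_\varepsilon(x)$, and each proposition holds under $L^\circ$ on an open set.

Take a deterministic parity automaton for $\varphi$ [10], with states $Q$, initial state $q_0$ and transition function $\Delta$. A run is accepting if the largest priority seen infinitely often is even.

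Let $Y=f(X,U,W)$, a compact set. We define a game with positions $(y,q)\in Y\times Q$ and a parameter $\eta\in[0,1]$. One step consists of three moves.

1. The adversary chooses $x\in\mathbb R^n$ and pays $g_\eta(|x-y|)$.
2. The controller chooses $u\in U$ and a letter $\alpha\subseteq L^\circ(x)$ containing $\mathbf{in}$. If there is no such letter, the play ends.
3. The adversary chooses $y'\in F(x,u)$. The next position is $(y',\Delta(q,\alpha))$.

For an induction, we allow some automaton states to be declared *terminal*. Each terminal state carries a continuous function $Y\to[0,\infty)$, and the play stops when it reaches such a state.

The *outcome* of a play is the value of that function if the play stops at a terminal state. It is $\infty$ if the play is infinite and accepting, and $0$ otherwise. The *payoff* is the outcome plus the total cost paid by the adversary. Let $V_\eta(y,q)$ be the supremum over controller strategies of the infimum of the payoff over consistent plays. Put
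$$H_\eta(x,q)=\sup_{u,\alpha}\ \inf_{y'\in F(x,u)}V_\eta(y',\Delta(q,\alpha)), \tag{7}$$
where the supremum is over legal moves and $\sup\emptyset=0$.

Acceptance does not depend on finite prefixes, so nearly optimal strategies can be concatenated. For nonterminal $q$ this gives
$$V_\eta(y,q)=\inf_x\big(g_\eta(|x-y|)+H_\eta(x,q)\big). \tag{8}$$
We record three further facts.

- **(F1)** The adversary can end the play by choosing $x\notin X$. Thus $V_\eta\le M$ at nonterminal states, for a constant $M$ that depends only on $g,X,Y$. The infimum in (8) can be restricted to a fixed bounded set, so the functions $V_\eta(\cdot,q)$ are Lipschitz uniformly in $\eta$. They increase as $\eta$ decreases.
- **(F2)** The function $H_\eta(\cdot,q)$ is lower semicontinuous. Indeed, each term of the supremum is nonnegative and continuous on the open set where $\alpha$ is legal.
- **(F3)** Make a nonterminal state $q^*$ terminal with function $h$, and write $V^h_\eta,H^h_\eta$ for the new values. Then $\|V_\eta^h-V_\eta^{h'}\|_\infty\le\|h-h'\|_\infty$. By concatenation of strategies, $V_\eta^h=V_\eta$ when $h=V_\eta(\cdot,q^*)$.

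**Proposition 1.** *If $g$ is $n$-admissible, then $V_\eta\to V_0$ and $H_\eta\to H_0$ uniformly as $\eta\downarrow0$.*

*Proof.* By (7), it suffices to treat $V_\eta$. We use induction on the number of nonterminal states. There is nothing to prove if there are none.

As in the recursive analysis of parity games [22], choose a nonterminal state $q^*$ of largest priority. Put $h_\eta=V_\eta(\cdot,q^*)$. By (F1), $h_\eta$ converges uniformly as $\eta\downarrow0$ to a continuous function $h_*\le h_0$. By (F3) and the induction hypothesis,
$$V_\eta=V_\eta^{h_\eta}\longrightarrow V_0^{h_*}\quad\text{uniformly}. \tag{9}$$
Since $V_0^{h_0}=V_0$, it remains to show that $h_*\ge h_0$.

Divide a play starting at $(y_0,q^*)$ into *rounds*, beginning a new round at each visit to $q^*$. The last round, if there is one, may be infinite.

*Case 1: the priority of $q^*$ is odd.* By (8) and (9),
$$h_*(y)=\inf_x\big(g(|x-y|)+H_0^{h_*}(x,q^*)\big).$$
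Thus $h_*(y)$ is the value of one round with $\eta=0$, when a return to $(y',q^*)$ is given outcome $h_*(y')$.

Fix a controller strategy and $\tau>0$. If round $j\ge0$ starts at $y_j$, the adversary can play it so that its cost plus its outcome is at most $h_*(y_j)+\tau2^{-j}$. These inequalities telescope. If there are infinitely many rounds, the play is rejecting and has outcome $0$. In either case its payoff is at most $h_*(y_0)+2\tau$. Hence $h_0\le h_*$.

*Case 2: the priority of $q^*$ is even.* Write $h=h_0$ and $H=H_0(\cdot,q^*)$. By (F2), the set
$$D=\{y\in Y:\ H(y)\le h(y)\}$$
is compact. For $y,y'\in D$, equation (8) gives
$$h(y)\le g(|y-y'|)+H(y')\le g(|y-y'|)+h(y').$$
By symmetry and Lemma 2, the compact set $h(D)$ has measure zero.

Fix $\theta\in(0,1)$. Choose $\rho>0$ such that $\mathcal N=h(D)+[-2\rho,2\rho]$ has measure at most $\theta$, and define
$$\Psi(a)=\lambda([0,a]\setminus\mathcal N),\qquad 0\le a\le\infty. \tag{10}$$
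This function is nondecreasing and $1$-Lipschitz, and $a-\theta\le\Psi(a)\le a$.

The set $Y'=\{y\in Y:\operatorname{dist}(h(y),h(D))\ge\rho\}$ is compact and disjoint from $D$. There is $\beta\in(0,\rho]$ such that
$$H(x)\ge h(y)+\beta\qquad\text{whenever } y\in Y'\text{ and } g(|x-y|)\le\beta. \tag{11}$$
Otherwise, compactness and lower semicontinuity would give a point of $Y'\cap D$.

Put $\tau=\theta\beta/4$. Using the induction hypothesis and (F3), choose $\eta>0$ so small that $H^h_\eta(\cdot,q^*)>H-\tau$ everywhere. Require also that $g(s)\le g_\eta(s)+\tau$ whenever $g_\eta(s)\le M$.

The controller plays each round as follows. After the adversary's first move $x$, it follows a strategy that secures payoff at least $H(x)-\tau$ in the rest of the round. Here a return to $(y',q^*)$ has outcome $h(y')$.

Consider a play of total cost at most $M$, and a round of it that starts at $y$ and has cost $e$ and outcome $o$. By (8),
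$$e+o\ge g_\eta(|x-y|)+H(x)-\tau\ge h(y)-2\tau. \tag{12}$$
We claim that
$$\Psi(o)\ge\Psi(h(y))-(1+\theta)e. \tag{13}$$
There are three possibilities.

- If $e\ge\beta/2$, then $2\tau\le\theta e$, and (13) follows from (12).
- If $e<\beta/2$ and $y\in Y'$, then $g(|x-y|)\le e+\tau\le\beta$. By (11) and (12), $o\ge h(y)+\beta-\tau-e\ge h(y)$.
- If $e<\beta/2$ and $y\notin Y'$, then $o\ge h(y)-\beta$ by (12). The interval $[h(y)-\beta,h(y)]$ lies in $\mathcal N$, so $\Psi(o)\ge\Psi(h(y))$.

A play with infinitely many rounds is accepting. For a play with finitely many rounds, summing (13) shows that its payoff is at least $(h(y_0)-\theta)/(1+\theta)$. Plays of cost greater than $M$ satisfy this bound trivially. Thus $h_*\ge h_\eta\ge(h-\theta)/(1+\theta)$. Letting $\theta\downarrow0$ completes the induction. ∎

### 3.4 Approximate completeness and decidability

*Proof of Theorem 1, (a) ⇒ (b).* Use the game with no terminal states. Take a strategy realizing $\varphi$ for $\mathcal S(E_2,\varepsilon_2)$, and let it choose the letters $L_{\varepsilon_2}(x)$. With $\eta=0$, every resulting play of cost at most $E_2$ is accepting. Hence $H_0(x_0,q_0)\ge E_2$. Proposition 1 gives $H_\eta(x_0,q_0)>E_1$ for some $\eta>0$.

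We now use the general implication
$$H_\eta(x_0,q_0)>E\quad\Longrightarrow\quad\varphi\text{ is realizable for }\mathcal S(E,\varepsilon,\eta). \tag{14}$$
To prove it, take a game strategy all of whose plays have payoff greater than $E$. On observing $x(t+1)$, interpret the adversary's choice of $y'$ as a point of $F(x(t),u(t))$ nearest to $x(t+1)$. The resulting play costs at most $E$, so it must be infinite and accepting. Its letters are contained in those of the actual trace, which therefore satisfies $\varphi$.

Since $L_\varepsilon(x)\subseteq L_{\varepsilon_1}(x)$, statement (b) follows.

*(b) ⇔ (c).* Put $E'=(E_1+E_2)/2$. To obtain (c), apply (b) with $(E',\varepsilon)$ in place of $(E_1,\varepsilon_1)$, and then apply Lemma 1(ii). The converse follows from Lemma 1(i).

*(a) ⇒ (d).* Let $G$ be a rational Lipschitz constant for $g$ on $[0,g^{-1}(2E')+K+2]$. It can be computed because $g$ is computable and convex. For successive dyadic values $r\downarrow0$ with $r\le1/2$ and $r<\varepsilon_2-\varepsilon$, perform two finite tests.

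1. If $\varphi$ is realizable for $\mathcal T_r(E_1,\varepsilon)$, return the strategy from Lemma 1(i).
2. Check whether there is an integer $N\ge0$ with
$$\frac{E'}{1-r}+NG(2K+4)r\le E_2 \tag{15}$$
such that no strategy for $\mathcal T_r(E',\varepsilon_2)$ avoids bad prefixes for $N$ steps. If so, report that $\varphi$ is not realizable for $\mathcal S(E_2,\varepsilon_2)$.

The first answer is correct by Lemma 1. For the second, suppose a realizing strategy existed, and translate it as in Lemma 1(ii). By (15), every controlled abstract path of $N$ steps would be a finite controlled execution of $\mathcal S(E_2,\varepsilon_2)$. None could have a bad prefix.

It remains to prove termination. Suppose the first test never succeeds. Then $H_0(x_0,q_0)\le E_1$, by Proposition 1, (14) and Lemma 1(ii).

Choose the automaton to have a rejecting sink, entered exactly after a bad prefix, and to accept all runs that avoid the sink [11]. Increase $M$ so that $M>E_2$. Let $V^N,H^N$ be the values for $\eta=0$ when the play is stopped after $N$ steps, with outcome $M$ unless it has already ended or entered the sink.

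As in (F1), the functions $V^N$ are uniformly Lipschitz. They decrease in $N$, so they converge uniformly. Their limit $V^\infty$ solves (7)–(8) and vanishes at the sink. Let the controller choose, at time $t$, a move within $\tau2^{-t}$ of the supremum in (7) for $V^\infty$. Telescoping shows that every play that ends or enters the sink costs at least $H^\infty(x_0,q_0)-2\tau$. All other plays are accepting. Hence $H^\infty(x_0,q_0)\le H_0(x_0,q_0)<E'$.

Consequently there is $N$ such that every game strategy admits a play of cost less than $E'$ that ends or enters the sink within $N$ steps. Then no strategy for $\mathcal T_r(E',\varepsilon_2)$ avoids bad prefixes for $N+1$ steps. Otherwise we could translate it as in Lemma 1(i), using the letters $L_{\varepsilon_2}([x])\subseteq L^\circ(x)$. For small $r$, inequality (15) holds with $N+1$, so the second test succeeds. ∎

### 3.5 Necessity of the integral condition

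**Lemma 3.** *Suppose $g$ is not $n$-admissible. There are a compact connected set $\Gamma\subseteq\mathbb R^n$ containing $0$ and a rational point $x^*$, a constant $C_0$, and a function $\sigma:\Gamma\to[0,1]$ such that $\sigma(0)=0$, $\sigma(x^*)=1$, and*
$$|\sigma(x)-\sigma(y)|\le C_0\,g(|x-y|/2)\qquad(x,y\in\Gamma). \tag{16}$$
*If $g$ is computable, then so is $\operatorname{dist}(\cdot,\Gamma)$.*

*Proof.* For $n=1$, take $\Gamma=[0,1]$ and $\sigma(x)=x$.

For $n\ge2$, put $a_j=2g^{-1}(3^{-nj})$. We have
$$\int_0^1g(s)^{-1/n}ds=\int_0^\infty\min\big(1,g^{-1}(\tau^{-n})\big)\,d\tau<\infty ,$$
so $\sum_j3^ja_j<\infty$. Choose a rational $\ell_0\ge2\sum_j3^ja_j$, and put $\ell_{j+1}=(\ell_j-2a_j)/3$. Then $2a_j\le\ell_j\le3^{-j}\ell_0$.

Start with the level-$0$ cube $[0,\ell_0]^n$, with entry corner $0$ and opposite exit corner $x^*$. Divide each level-$j$ cube into $3^n$ subcubes of side $\ell_{j+1}$, separated in each coordinate by gaps of width $a_j$.

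Order and orient the subcubes as in Peano's curve. Explicitly, index them by $i\in\{0,1,2\}^n$, starting from the entry corner. Use the serpentine order in which $i_1$ varies slowest and $i_m$ runs upward exactly when $i_1+\dots+i_{m-1}$ is even. Direct the diagonal of subcube $i$ forward in coordinate $m$ exactly when $\sum_{l\ne m}i_l$ is even. The first and last subcubes inherit the entry and exit of their parent. The exit of each subcube faces the entry of the next across a gap. Join these two corners by a segment, called a *link*.

Subcubes and links are closed cells of a rectangular grid with spacings $a_j$ and $\ell_{j+1}$. Two of them meet only when one is a link attached to a corner of the other. Disjoint ones are at distance at least $\min(a_j,\ell_{j+1})$.

Let $\Gamma_j$ be the union of the level-$j$ cubes and all links drawn so far. These sets are compact, connected and nested, so $\Gamma=\bigcap_j\Gamma_j$ is compact and connected. It is within Hausdorff distance $\ell_j$ of $\Gamma_j$, which gives computability.

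Assign to the level-$j$ cubes, in order, the consecutive subintervals of $[0,1]$ of length $3^{-nj}$. On a link, let $\sigma$ be the common endpoint of the intervals of the two cubes it joins. At a point that lies in a cube of every level, let $\sigma$ be the common point of their intervals. These definitions agree at the ends of links.

We claim that whenever $\sigma(x)\ne\sigma(y)$, there is $j$ with
$$|\sigma(x)-\sigma(y)|\le3^{-nj},\qquad|x-y|\ge\min(a_j,\ell_{j+1}). \tag{17}$$
Take the smallest cube containing both points. If they lie in disjoint pieces of it, its level satisfies (17). Otherwise, after exchanging the points if necessary, $y$ lies on a link attached at a corner $z$ of the subcube containing $x$. Then $\sigma(y)=\sigma(z)$ and $|x-y|\ge|x-z|$. Let $j$ be the last level at which $x$ lies in the cube with corner $z$. Then $|x-z|>\ell_{j+1}$, and (17) follows.

Since $\min(a_j,\ell_{j+1})\ge a_{j+1}$, we obtain (16) with $C_0=3^n$. ∎

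*Proof of Theorem 1, necessity.* Suppose (a) fails. We show that (b) and (d) fail. Take $U=\mathbb B$, $x_0=0$, no input $d$, and
$$f(x,u)=x+\operatorname{dist}(x,\Gamma)\,u. \tag{18}$$
Choose a rational $\rho>0$ such that $\sigma>1/2$ on $\Gamma\cap(x^*+3\rho\mathbb B)$. Let $X$ be a rational box containing $\Gamma+2\rho\mathbb B$. Let $\mathbf{safe}$ hold where $|x-x^*|>\rho$, and put $\varphi=\Box\,\mathbf{in}\wedge\Box\,\mathbf{safe}$. Take $E_1=\varepsilon_1=0$, $\varepsilon_2=\rho$, and a rational $E_2$ with
$$0<E_2\le\min\big(1/(2C_0),\,g(\rho)\big).$$

The controller can choose $u(t)$ so that $y_t=f(x(t),u(t))$ is a point of $\Gamma$ nearest to $x(t)$. Then $|y_{t+1}-y_t|\le2|w(t)|$. By (16), $\sigma(y_t)\le C_0E_2\le1/2$, and so $|y_t-x^*|>3\rho$. Also $|w(t)|\le\rho$. Hence $\varphi$ is realizable for $\mathcal S(E_2,\varepsilon_2)$.

On $\Gamma$ the control has no effect. Since $\Gamma$ is connected, a persistent disturbance of any positive size can move the state along $\Gamma$ to $x^*$. Thus (b) fails.

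Now let $g$ be computable, and put $s=2^{-k}\rho$ for $k\ge0$. By connectedness, there are distinct points $z_0=0,z_1,\dots,z_m$ of $s\mathbb Z^n$ such that
$$\operatorname{dist}(z_i,\Gamma)<2s,\qquad|z_{i+1}-z_i|\le s,\qquad|z_m-x^*|\le s .$$
Such a sequence can be found by search. Define
$$f_k(x,u)=x+(\operatorname{dist}(x,\Gamma)-2s)_+\,u+\sum_{i<m}\Big(1-\frac{2|x-z_i|}{s}\Big)_+(z_{i+1}-z_i).$$
At most one term of the sum is nonzero at any point. So the maps $f_k$ and $f$ have a common Lipschitz constant on $(X+\mathbb B)\times U$, and $|f_k-f|\le3\cdot2^{-k}\rho$. Since $f_k(z_i,u)=z_{i+1}$ for every $u$, the system $f_k$ violates $\varphi$ without any disturbance.

Given a Turing machine, use the dynamics $f_k$ if it halts at step $k$, and $f$ if it never halts. To evaluate these dynamics to a prescribed precision, it suffices to simulate finitely many steps of the machine. We therefore obtain an effective instance, uniformly in the machine. An algorithm as in (d) must report unrealizability exactly when the machine halts. Thus (d) fails. ∎

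**Remark 1.** The restriction to safety in (d) is necessary for every gauge. Take $f(x)=\max(0,\min(x+\vartheta,1))$ with a computable real $\vartheta\ge0$. Let $x_0=0$ and $X=[-1,2]$, and require that eventually $x>1/2$. If $\vartheta=0$, this fails without disturbance. If $\vartheta>0$, it holds for $E_2\le g(1/4)$ and $\varepsilon_2=1/4$, because $w(t)\to0$. An algorithm would therefore decide whether $\vartheta=0$. For general specifications and admissible $g$, statement (c) still shows that refinement finds a controller whenever $\varphi$ is realizable for $\mathcal S(E_2,\varepsilon_2)$.

**Corollary 1.** *For $\ell^p$ disturbances with $1\le p<\infty$, statements (b) and (c) hold if and only if $p\ge n$ and $p>1$. For computable $p$, the same is true of (d).*

**Remark 2.** The model of [12] is the case $f(x,u,d)=f_0(x,u)+d$ with $W=\delta\mathbb B$. Let $p\ge n$ and $p>1$. Suppose $\varphi$ is realizable, with a margin in the labels, when the disturbance may exceed $\delta$ by any sequence of sufficiently small $\ell^p$ norm. By (b) with $E_1=0$, it is then realizable, with a smaller margin, for some persistent bound $\delta+\eta$. The gap assumed in [12] thus follows from a transient one.

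## 4 An example: the critical exponent

Let $g(s)=s^n$ with $n\ge2$. This includes $\ell^2$ disturbances in the plane. The integral in Definition 4 diverges logarithmically, and this determines the grid spacing required for safety.

**Theorem 2.** *Let $g(s)=s^n$ with $n\ge2$.*

(i) *Fix a system satisfying Assumption 1, a labelling, a safety specification, and $\varepsilon_1<\varepsilon_2$. There is $C$ such that, for all small $r$, the implication in Theorem 1(c) holds whenever $E_2-E_1\ge C/\log^n(1/r)$.*

(ii) *There is $c>0$ such that, for every small $r$, some system has a safety specification that is realizable for $\mathcal S(c/\log^n(1/r),\varepsilon_2)$ but not for $\mathcal T_r(0,\varepsilon_2/2)$. The data $X,U,L,\varphi,K,\varepsilon_2$ do not depend on $r$.*

*Proof.* (i) Use the game for the safety automaton. Put $\eta=(2K+4)r$, $\rho=\sqrt\eta$ and $h_q=V_0(\cdot,q)$. Let $D_q$ be the set of $y\in Y$ such that $H_0(x,q)<h_q(y)$ for some $x\in y+\rho\mathbb B$. By (8),
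$$|h_q(y)-h_q(y')|\le(|y-y'|+\rho)^n\qquad(y,y'\in D_q).$$

Let $P_q$ be a maximal $3\rho$-separated subset of $D_q$, and put $c_0=4^n+1$. Then
$$\mathcal N_q=h_q(P_q)+[-c_0\rho^n,c_0\rho^n]$$
contains $h_q(D_q)+[-\rho^n,\rho^n]$.

To estimate its measure, let $\mathbf e$ be a coordinate unit vector and define
$$v(y+a\rho\,\mathbf e)=h_q(y)+ac_0\rho^n\qquad(y\in P_q,\ |a|\le1).$$
The domain is a finite union of segments at mutual distance at least $\rho$, and the image is $\mathcal N_q$. This function satisfies the hypothesis of Lemma 2 for the gauge $3c_0\max(s^n,\rho^{n-1}s)$. Hence $\mathcal N=\bigcup_q\mathcal N_q$ has measure $O(1/\log^n(1/r))$.

Define $\Psi$ by (10) using this set $\mathcal N$. For every position $(y,q)$ and every $x$,
$$\Psi(H_0(x,q))\ge\Psi(h_q(y))-(1-\rho)^{-n}g_\eta(|x-y|).$$
Indeed, put $s=|x-y|$, so that $H_0(x,q)\ge h_q(y)-s^n$. If $s>\rho$, then $s-\eta\ge(1-\rho)s$. If $s\le\rho$, then either $H_0(x,q)\ge h_q(y)$, or $y\in D_q$ and the whole decrease takes place inside $\mathcal N$.

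Let the controller choose moves that attain (7) for $V_0$ up to summable errors. Every play that ends or enters the sink reaches the value $0$. Telescoping, and letting the errors tend to zero, gives
$$H_\eta(x_0,q_0)\ge(1-\rho)^n\big(H_0(x_0,q_0)-\lambda(\mathcal N)\big).$$
If $\varphi$ is realizable for $\mathcal S(E_2,\varepsilon_2)$, then $E_2\le H_0(x_0,q_0)\le M$, with $M$ from (F1). For large $C$ and small $r$, the right side therefore exceeds $E_1/(1-r)$. Apply (14) and Lemma 1(ii).

(ii) Let $k$ be the least integer with $3^{-k}\le r$. Perform $k$ steps of the construction in Lemma 3 with $\ell_0=1$ and $a_j=3^{-j}/(4k)$. Then $\ell_j\ge3^{-j}/2$ for $j\le k$. Let $\Gamma$ consist of the links together with $0$ and $x^*$.

The proof of (17) applies, except that it may end at opposite corners of a level-$k$ cube. In every case $|\sigma(x)-\sigma(y)|\le(6k|x-y|)^n$. So (16) holds with $C_0=(12k)^n$.

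Use system (18) with $X=[-1,2]^n$ and $\varepsilon_2=\rho=1/18$. This choice of $\rho$ is valid because $\ell_1\ge1/6$. As before, the specification is realizable with budget $\min(1/(2C_0),18^{-n})$.

The omitted cubes have diameter at most $r$. A persistent disturbance of size $r$ can therefore move the state through $\Gamma$ to $x^*$. By Lemma 1(i), the specification is not realizable for $\mathcal T_r(0,\varepsilon_2/2)$ when $r\le\varepsilon_2/2$. ∎

For planar systems with $\ell^2$ disturbances, resolving an energy gap $\gamma$ in a safety problem thus takes $\exp(\Theta(\gamma^{-1/2}))$ grid points in the worst case, for the abstractions of Definition 3.

## 5 Conclusions and discussions

For discrete-time Lipschitz systems with state feedback, one condition on the gauge governs three properties: the passage from finite-energy to persistent robustness, approximate completeness of grid abstractions for LTL, and robust decidability of safety for computable data. The condition is finer than a comparison of exponents. For $n\ge2$, a gauge equal to $s^n\log^a(1/s)$ near zero is admissible exactly when $a\le n$.

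It is instructive to compare this with [2, 9, 12], where robustness yields decidability in every dimension. There, a disturbance can imitate a quantizer at each step. With a finite budget it cannot, and the outcome depends on whether the critical values of a value function can have positive measure.

Our counterexamples are Lipschitz maps given by programs. The positive results apply in particular to smooth and polynomial dynamics, but we do not claim that the condition remains necessary within those classes. Output feedback, continuous time, and finite-energy disturbances confined to a proper subspace are not treated here.
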